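# Generic Is Not Easy: Conditional Hardness of Second-Order Stationary Points of Box-Constrained Quadratics When Every Nonzero Coefficient Is Perturbed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear term makes strict complementarity (SC) hold almost surely in box-constrained non-convex problems. This has been proposed as a way around the intractability of second-order stationary points (SOSPs). We prove conditional lower bounds against this approach, even for quadratics whose curvature is also randomized. Add Gaussian noise of standard deviation $d^{-a}$, for any fixed $a>0$, to every linear coefficient, every bound, and every nonzero Hessian entry. Assume that learning with errors (LWE) is hard and that general local search is exponentially hard. Then, for a constant $\delta>0$, no algorithm finds an $(\epsilon,\epsilon)$-SOSP in time $\mathrm{poly}(d)\,\epsilon^{-\delta}$. In particular, local minimizers cannot be found in smoothed polynomial time. Under LWE alone, no polynomial-time algorithm finds a sufficiently accurate SOSP with an inverse-polynomial SC margin, although the global minimizer has such a margin with high probability.

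## 1 Introduction

Our subject is the non-convex quadratic program

$$\text{minimize } f(x)=\tfrac12x^\top Hx+c^\top x\quad\text{subject to}\quad \underline x\le x\le\overline x,\qquad x\in\mathbb R^d.\tag{1}$$

It is the simplest of the linearly constrained problems studied by Lu, Razaviyayn, Yang, Huang and Hong [1]. They distinguish two second-order conditions. SOSP1 concerns curvature on the active face and is easy to check. SOSP2 concerns all feasible directions orthogonal to the gradient and is hard to check. They prove that the exact conditions coincide under SC, and that random data give SC almost surely. Their algorithm SNAP finds an approximate SOSP1 in time polynomial in $1/\epsilon$.

The equivalence is exact, while the algorithm is approximate. Can the gap be closed, so that generic instances are actually solved in polynomial time? Can an algorithm at least reach a point where SC holds with a usable margin? Under complexity assumptions, both answers are negative.

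**Related work.** Checking SOSP2 is hard [2], and so is finding a local minimizer of a quadratic over a polytope [3]. Finding a KKT point of (1) is CLS-complete [4]. Finding an SOSP1 is PLS-complete, also for quadratics [5]. These are worst-case results.

Smoothed analysis [6] has mostly given positive results for local search. For max-cut with perturbed edge weights, local search takes quasi-polynomial time on all graphs [7] and polynomial time on complete graphs [8]. A superpolynomial smoothed lower bound is known for the particular algorithm 3-FLIP [9]. For convex problems and certain non-convex ones, a random quadratic term improves rates from $\mathrm{poly}(1/\epsilon)$ to $\log(1/\epsilon)$ [10].

Smoothed hardness of Nash equilibria follows from hardness at inverse-polynomial accuracy [11]. That route is closed here, because SNAP attains such accuracy in polynomial time. We know of no published smoothed lower bound for (1) that applies to all algorithms.

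**Contributions of this work.** Our model perturbs the linear term, the bounds and all nonzero entries of $H$. As in smoothed max-cut, the interaction graph is preserved.

1. Assuming LWE and exponential hardness of local search, polynomial dependence on $1/\epsilon$ is unavoidable in this model (Theorem 1). This rules out polynomial time for exact SOSP1, exact SOSP2 and local minimization.
2. Assuming only LWE, points with an inverse-polynomial SC margin exist among the SOSP1s but cannot be found efficiently (Proposition 1 and Theorem 2).

The proof builds a quadratic that measures the noise on some of its own coordinates, cancels it, and runs a smaller quadratic of the same kind there. It borrows Horn's copositive matrix [12], conflict penalties in the style of Motzkin and Straus [13], alternating circuit copies from PLS reductions [14], the quadratic scoring rule [15], Fiat–Shamir hashing combined with list recovery [16], and shifted rounding [17].

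**Notation.** We write $t^\pm=\max\{\pm t,0\}$, and $\|H\|_{\max}$ for the largest absolute entry of $H$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Preliminaries

**Definition 1** ([1]). A feasible $x$ is an *$(\epsilon,\epsilon)$-SOSP1* if $\|x-\mathrm{proj}(x-\nabla f(x))\|\le\epsilon$ and the submatrix of $H$ on the coordinates strictly between their bounds is $\succeq-\epsilon I$. An *SOSP1* is the case $\epsilon=0$.

Every local minimizer and every exact SOSP2 is an SOSP1.

**Definition 2.** The *SC margin* of $x$ is the smallest of the $2d$ numbers $\max\{x_l-\underline x_l,\ \partial_lf(x)\}$ and $\max\{\overline x_l-x_l,\ -\partial_lf(x)\}$.

**Definition 3.** A *base instance* has box $[0,1]^d$ and $d$-bit coefficients in $[-1,1]$. Its *$\sigma$-perturbation* adds independent $N(0,\sigma^2)$ variables to all entries of $c,\underline x,\overline x$ and, symmetrically, to all nonzero entries of $H$. For algorithms, the noise is rounded to $d$ bits.

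**Assumption 1.** LWE with polynomial modulus and inverse-polynomial noise rate [18] is hard for polynomial-size circuits.

An instance of LOCALOPT consists of circuits computing a successor $\mathrm{Suc}(u)$ and a potential $P(u)\in\{0,\dots,N-1\}$ on bit strings $u$, called nodes. A *solution* is a node with $P(\mathrm{Suc}(u))\le P(u)$. Following successors finds one within $N$ steps.

**Assumption 2.** For some $\delta_0>0$, no randomized algorithm solves LOCALOPT in time $N^{\delta_0}\,\mathrm{poly}(\text{circuit size})$.

This is a worst-case exponential-time hypothesis for PLS. Its black-box analogue is a theorem [19]. We use two further published results.

**Fact 1** (Peikert and Shiehian [20]). Under Assumption 1, for every polynomial $T$ there is a polynomial-time keyed hash family from $T(\lambda)$ bits to $\lambda$ bits with the following property. For any circuits $B_\lambda$ of size at most $T(\lambda)$, a polynomial-size adversary given a random key finds $x$ with $\mathrm{hash}(x)=B_\lambda(x)$ with probability $\lambda^{-\omega(1)}$.

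**Fact 2** (Guruswami and Sudan [21]). Given $n$ distinct points of $\mathbb F^2$, all polynomials of degree at most $k$ through more than $\sqrt{kn}$ of them can be listed in time $\mathrm{poly}(n,|\mathbb F|)$.

## 3 Hardness of Generic Instances

Success probabilities below are over the perturbation and the algorithm's coins.

**Theorem 1.** Under Assumptions 1 and 2 there is $\delta>0$ such that the following holds for every $a>0$. No randomized algorithm with running time $\mathrm{poly}(d)\,\epsilon^{-\delta}$ finds, with probability at least $1/2$, an $(\epsilon,\epsilon)$-SOSP1 of the $d^{-a}$-perturbation of every base instance. In particular, no polynomial-time algorithm does so for an exact SOSP1, an exact SOSP2, or a local minimizer.

The difficulty does not come from a lack of strictly complementary solutions.

**Proposition 1.** Suppose $H_{ll}\le2$ and $\overline x_l-\underline x_l\ge1/2$ for all $l$, and perturb $c$ by $N(0,\sigma^2I)$. For $0<t\le1/6$, all global minimizers have SC margin above $t$ with probability at least $1-5dt/\sigma$.

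**Theorem 2.** Under Assumption 1, for all $a,a'>0$ there is $b>0$ with the following property. No randomized polynomial-time algorithm finds, with probability at least $1/2$, a $(d^{-b},d^{-b})$-SOSP1 with SC margin at least $d^{-a'}$ in the $d^{-a}$-perturbation of every base instance.

## 4 The Hard Instances

### 4.1 Description of the Construction

Fix a LOCALOPT instance, a constant depth $D$, and a large $K$ with $K^D\ge N$. Call $u'$ a *$j$-advance* of $u$ if $u'$ is a solution or $P(u')\ge P(u)+K^j$. A $D$-advance is a solution.

We build a quadratic of depth $j$ that computes a $j$-advance by using a quadratic of depth $j-1$, its *child*, $K$ times. The child operates at a scale of about $1/K$, so the noise on it must first be cancelled. Dimension and coefficient range stay below $K^C$, with $C$ independent of $D$.

**Parameters.** For a large absolute constant $C_0$, put
$$S_D=10C_0,\qquad S_{j-1}=100C_0S_j^3,\qquad G_j=K^{1/S_j},\qquad m_j=G_j^{C_0}.$$
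Choose $K$ so that all $G_j$ are powers of two and $G_0$ exceeds the instance size. At depth $j$ write $G=G_j$, $S=S_j$ and $m=m_{j-1}$, so that $G=m^{100S^2}$. We take $C_0$ large enough that each bound $G^C$ below is at most $m_j\le K^{1/10}$. Put $W=K^{16}$.

**Modules.** The *input* $\iota$ of a depth-$j$ module consists of a node and hash keys for depths $1,\dots,j$. The module is a symmetric matrix $H_j$, independent of $\iota$, and a vector $c_j(\iota)$. Its coordinates include a *supply* $\alpha$, *input ports* and *output ports*. The vector $c_j(\iota)$ depends on $\iota$ only at the input ports. We maintain

$$\dim H_j\le m_j,\quad \|c_j\|_\infty\le m_j,\quad y^\top H_jy\ge\frac{\|y\|^2}{m_j}\ \ (y\ge0),\quad (H_j)_{ll}\ge W,\quad \|H_j\|_{\max}\le(j+1)K^C.\tag{2}$$

A *run* is an SOSP1, on $y\ge0$, of
$$\tfrac12y^\top(H_j+E)y+(c_j(\iota)+e)^\top y.$$
Here $\|e\|_\infty\le1$, and $E$ is symmetric, vanishes where $H_j$ does, and has $\|E\|_{\max}\le2^{-j}K^{-17}$. An output port *shows* the bit 1 if it exceeds 3, and 0 otherwise.

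**(1) Copies and rays.** A module of depth $j\ge1$ contains $R=G^{54}$ copies of its child. Let $n$ be the child's dimension and $L=\|H_{j-1}\|_{\max}$. In each copy, join every child coordinate $y_l$ with four new *drivers* into a 5-cycle. On these $5n$ variables $v$, define a matrix $Q$ as follows.

- On the child coordinates, $Q$ equals $H_{j-1}$.
- On cycle $l$, the diagonal entries are $(H_{j-1})_{ll}$ and the entries of the five edges are $-(H_{j-1})_{ll}$.
- Every other entry is $L$.

The $\nu=5n$ edges are called *rays*, with indicator vectors $1_\rho$. The form $Q$ vanishes along each ray, so moving along one reveals its linear slope. Since the cycles are odd, the slopes determine the linear term: if $q_k=e_k+e_{k+1}$ for $k\in\mathbb Z_5$, then
$$e_0=\tfrac12(q_0-q_1+q_2-q_3+q_4).$$
Write $\mathrm{alt}(q)$ for this map to the child coordinates. Amplitudes $x_\rho\ge0$ are imposed through
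$$\Psi_0(v,x)=\tfrac12v^\top Qv+\frac W2\sum_{k\text{ driver}}\Big(v_k-\sum_{\rho\ni k}x_\rho\Big)^2+2W\sum_\rho x_\rho\sum_{k\notin\rho}v_k.$$

**(2) The controller.** A *program* consists of a set of states, a start state $w_0$, neighbor maps from states to states, and a vector $\mathrm{sig}(w)$ of signal bits. These objects and the membership test are given by circuits. Two states are *adjacent* if they are equal or a neighbor map takes one to the other. A *guard* is a pair of signal bits such that, whenever the first is 1 in a state, the second is 0 in all adjacent states.

Lemma 2 turns a program into a quadratic form $M(\mathbf p,\alpha)$ and a linear map $\mathrm{sig}(\mathbf p)$. Nonnegative dyadic signals are encoded in binary, so they too become linear in $\mathbf p$.

**(3) The objective.** Put $\bar h=5m^4$. Take weights $\upsilon_k=2^kK^{-2}$, $k=0,1,\dots$, with sum in $[m^4,2m^4]$. A *bias* is a vector $b\in\mathbb R^n$ with entries $\sum_k\pm\upsilon_k$. Each sign is stored in a *latch*, a pair of variables $\lambda^\pm$. The quadratic part of the module is

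$$\begin{aligned}
&\sum_i\Big[\Psi_0(v^i,x_i)+\sum_l(h_i+\varsigma_{il})y^i_l+3\bar h\alpha\sum_{k\text{ driver}}v^i_k\Big]\\
&+\sum_{i,l,k}\Big[\frac W2(\lambda^++\lambda^--\alpha)^2+\upsilon_ky^i_l(\lambda^+-\lambda^-)+\frac{\upsilon_k^2}{2W}(y^i_l)^2+f^+\lambda^++f^-\lambda^-\Big]\\
&+\frac W2\sum_{l\text{ port}}(v_l-\tau_l)^2+\alpha g+M(\mathbf p,\alpha)+\frac\mu2\alpha^2 .
\end{aligned}\tag{3}$$

The variables $\lambda^\pm$ and the signals $f^\pm$ carry the indices $i,l,k$. The other signals are the amplitudes $x_{i\rho}$, the *clamps* $h_i$, the port targets $\tau_l$, the potential $g$, and small sensor forces $\varsigma_{il}$ on the children's output ports.

The linear term is $-\frac32\mu\alpha$, plus $-c_{\rm in}v_l$ or $+c_{\rm in}v_l$ at each input port, according as the input bit is 1 or 0. The actual coordinates of the module are $\ell\mathbf p$ and $\ell\lambda$, with $\ell=K^{-20}$, together with the other variables. Thus noise has little effect on $\mathbf p$ and $\lambda$.

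**(4) Configurations.** We specify the program at a higher level. A *configuration* has a potential $g_0$ and port targets in $\{1,5\}$, where 5 encodes the bit 1. It gives each copy one of three uses:

- *off*;
- *on a ray* $\rho$, with an amplitude $x_i\ge0$;
- a *worker*, with a bias $b^i$ and a clamp $h_i\in[0,\bar h]$. A worker with $h_i=0$ may be *sealed*.

A *reading* estimates the slope of each ray in use and the output ports of each worker. A *plan*, computed from the configuration and the reading, offers one ray or one bias to each off copy.

A *move* is computed from the same data and from estimates of the offered slopes. Besides changing stored data, it may change amplitudes and clamps, switch copies off, and take up offers. A copy that is sealed before or after a move must be a worker with zero clamp at both ends. A move whose result is invalid does nothing.

**(5) Calibration.** A configuration stores an input, a current node $u$, a counter $t\in\{0,\dots,K\}$, and a stack of *stages*. Each stage improves the noise estimate by a factor $G$ on a smaller pool of copies. Let $p$ be the power of two in $(1/(8\nu),1/(4\nu)]$, and set
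$$F=100\nu,\quad\varphi=pF^2/4,\quad X=F+2\varphi,\quad\omega=m^{-4},\quad\theta=m^{-20S},$$
$$\kappa=\sqrt\theta R/G^2,\quad\bar b=m^{-9S}R,\quad\Delta_s=2G^{1-s},\quad\Lambda_s=G^4\theta^{s-S-1}.$$
Stage $s$ measures amplitudes in units of $\Lambda_s\Delta_s$ and energies in units of $\Lambda_s\Delta_s^2$.

Stage $s$ receives a pool $\mathcal P_s$ and offsets $o^s_{i\rho}$, starting from $\mathcal P_1=[R]$ and $o^1=-4$. For slopes $q_{i\rho}\in[-2,2]$, put $r=(q-o^s)/\Delta_s$, and let $\bar r$ be $r$ clipped to $[0,F]$. A copy is *good* if all its $r_{i\rho}$ lie in $[1,3]$. It is *wild* if some $r_{i\rho}\notin[0,F+1]$.

A *commitment* consists of $s,\mathcal P_s,o^s$, a set $I\subseteq\mathcal P_s$ of *included* copies, estimates $z_{i\rho}\in[0,F]\cap K^{-1}\mathbb Z$ for $i\in I$, and a fixed-length string called the *salt*. The rest of the pool is *excluded*. Define
$$\xi_{i\rho}=(F-z_{i\rho})\,\mathbf 1[i\in I],\qquad V(I,z)=p\sum_{i\in I}\Big(1+\tfrac12\sum_\rho z_{i\rho}^2\Big).$$
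The *score* $\bar r(F-z)+z^2/2$ equals $(z-\bar r)^2/2$ plus a term independent of $z$. Hence $p\langle\bar r,\xi\rangle+V$ rewards accurate estimates. The module can only sample this quantity, and a hash chooses the sample.

Index the copies by $(i_1,i_2,i_3)\in\mathbb F^3$, where $|\mathbb F|=G^{18}$. Hash the commitment to $G$ bits, using the stored key of depth $j$. Read these bits as the coefficients of a polynomial $\Pi$. The *pattern* is
$$\pi(i)=\mathrm{lab}\big(i_2\Pi(i_1)+i_3\big).$$
The fixed map $\mathrm{lab}$ labels a fraction $p$ of $\mathbb F$ with each ray, a fraction $1/2$ with *idle*, a fraction $\omega$ with *pass*, and the rest with *spare*. Included copies are accordingly *audited*, *idle*, *passed* or *spare*. For audited $i$, we call $(i,\pi(i))$ an audited pair.

A stage $s\le S$ is in one of three phases. Each phase *assigns* a ray and a demand $A_i\in[0,F]$ to certain copies, and has a base cost.

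- **Resting.** There is one commitment. Audited copies are assigned $\pi(i)$, with demand $\xi$. The base cost is $V(I,z)$. The passed copies form $\mathcal P_{s+1}$, with $o^{s+1}=o^s+\Delta_s(z-2/G)$.

- **Armed.** There are also estimates $z'$, equal to $z$ outside the audited pairs, and a set $J$ of excluded off copies. Either $J=\emptyset$ or $|J|\ge20\nu\bar b$. Audited copies have demand $(1-p)\xi+p\xi'$. The base cost is $V(I,z')-\varphi|J|/2+2\kappa$.

- **Crossing.** There is a second commitment, with data $I'',z'',\xi'',\pi''$ and salt $(I,z,\pi)$. Let $\mathcal F$ consist of the old idle and excluded copies. We require $\xi''_{i\rho}\le\xi_{i\rho}$ whenever $i\notin\mathcal F$ and $\rho\ne\pi(i)$. A copy in $\mathcal F\cap I''$ whose new label is a ray is assigned that ray, with demand $\xi''$. An old audited copy whose new label is idle is assigned its old ray, with demand $(1-2p)\xi+2p\xi''$. Exclusion now refers to $I''$. The base cost is $V(I'',z'')+\kappa$.

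An armed or crossing stage ends the stack and *owns* its whole pool. A resting stage owns $\mathcal P_s\setminus\mathcal P_{s+1}$. The uses of owned copies are restricted as follows.

- Assigned copies are on their assigned ray.
- Unassigned excluded copies may have any use.
- Unassigned included copies are off when crossing, and otherwise off or on any ray. When armed, passed copies may also be workers.
- Workers satisfy $\|b^i+\mathrm{alt}(o^s_i)\|_\infty\le m^3\Delta_s$.

The last condition at one stage implies it at all earlier stages, since later offsets differ from $o^s$ by at most $2F\Delta_s$.

An owned copy with amplitude $x\in[0,X]$ costs

$$rx+F(A_i-x)^++\tfrac12\mathbf 1[\text{excluded}]\min\{2\varphi,(A_i+2\varphi-x)^+\}+\text{tax}.\tag{4}$$

Here $A_i=0$ for unassigned copies, and $x=0$ for copies not on a ray. Put $h^{(s)}=3m^3\Delta_s$. In multiples of $G^{-3}$, the tax is 0 when off, 1 on a ray or with clamp at least $h^{(s)}$, 2 for other unsealed workers, and 3 for sealed workers.

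**(6) Workers and progress.** If all $S$ stages rest, a terminal stage $S+1$ owns $\mathcal P_{S+1}$. Its copies are off or workers, and they pay only taxes.

Put $\beta=200(n+1)/K$ and $\hat e=\mathrm{alt}(o_i^{S+1})$. Consider the $n+1$ lattices $\frac\beta2\mathbb Z+100k/K$, for $0\le k\le n$. By pigeonhole, one is at distance at least $50/K$ from every entry of $\hat e$. Let $\lfloor\hat e\rfloor$ denote rounding down to the first such lattice.

Let $\iota'$ consist of $u$ and the keys of smaller depth. The *proper bias* is the bias nearest to $\beta c_{j-1}(\iota')-\lfloor\hat e\rfloor$, with ties broken upward. A terminal worker with this bias and zero clamp is *proper*. Its tax is instead $-G^{-3}$, or $-2G^{-3}$ if it is sealed.

We require that $u$ be a solution or that $P(u)$ exceed the potential of the stored input node by at least $tK^{j-1}$. The input targets encode the stored input. The output targets encode $u$ if $t=K$, and otherwise equal 1.

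The potential $g_0$ is the sum of all stage costs in their units, omitting the unknown terms $q_{i\rho}x_i$, plus $-t/K-10|u|\,\mathbf 1[t=K]$. Here $|u|$ is the node length. The moves and the plan are listed in Appendix C.1. In the start configuration, all copies are off and excluded at stage 1.

At depth 0 there are no copies. A single move computes a 0-advance, displays it, and earns $10|u|$.

### 4.2 Theoretical Guarantees

Put $\delta_3=40\bar h/W$.

**Lemma 1 (copies).** For $v\ge0$ we have $v^\top Qv\ge0$ and $\|v\|^2\le Cm(v^\top Qv+\|v_{\rm drivers}\|^2)$. Let $v$ be a KKT point of $\Psi_0(\cdot,x)+f^\top v$ on $v\ge0$.

(a) Suppose $x=0$ and every driver entry of $f$ exceeds $\|f_y\|_\infty$. Then the drivers vanish and $\|y\|_1\le m^2\|f_y^-\|_\infty$.

(b) Suppose $1\le f\le4\bar h$ and only $x_\rho$ may be nonzero. If $x_\rho\ge\delta_3$, then $\operatorname{supp}v=\rho$ and $\partial_{x_\rho}\Psi_0=f^\top1_\rho$. If $x_\rho\le\delta_3$, then $\|v\|_1\le Wx_\rho^2$ and $|\partial_{x_\rho}\Psi_0|\le G$.

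**Lemma 2 (controller).** Take a program of size $T$, a list of guards, and numbers $1\le B\le\Gamma$, $0<\eta\le T^{-C}$ and $\vartheta>0$. One can construct a form $M(\mathbf p,\alpha)$ in $T^C$ variables, with coefficients bounded by $\mathrm{poly}(T,\Gamma,1/\eta,1/\vartheta)$, and a linear map $\mathrm{sig}$ with 0/1 coefficients, with the following properties.

(a) $M$ is a sum of squares and of monomials with nonnegative coefficients. Its Hessian has diagonal at least $\Gamma$. On the orthant, $\|\mathbf p\|_1^2\le T^C(\alpha^2+M/\Gamma)$. One variable $t_\emptyset$ carries the signal $\mathrm{sig}(w_0)$ and satisfies $(\partial_\alpha+\partial_{t_\emptyset})M\le T^CB(\alpha+\|\mathbf p\|_1)$.

(b) Let $(\mathbf p,v)$ be an SOSP1 on the orthant of $M(\mathbf p,1)+\Psi(\mathrm{sig}(\mathbf p),v)+\Xi(\mathbf p,v)$, with $\Psi,\Xi$ quadratic. Put $\gamma=\nabla_{\rm sig}\Psi$. Suppose that $\mathbf p$, $\gamma$ and $\nabla^2_{\rm sig}\Psi$ have entrywise 1-norm at most $\Gamma$, and that the following hold for all adjacent $w,w'$.

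1. If $\mathrm{sig}(\mathbf p)$ is within $\vartheta$ of the convex hull of the signals of $w_0,w,w'$, then $\langle\gamma,\mathrm{sig}(w)-\mathrm{sig}(w_0)\rangle\le B-1$.
2. If it is within $\vartheta$ of the segment between the signals of $w,w'$, then $\Psi$ has second derivative at most $\eta$ along $(\mathrm{sig}(w')-\mathrm{sig}(w),\dot v)$, for some $\dot v$ supported in $\operatorname{supp}v$.
3. $\|\nabla_{\mathbf p}\Xi\|_1\le\eta/2$. The second derivative of $\Xi$ is at most $\eta/2$ along $(\dot{\mathbf p},0)$, and along $(\dot{\mathbf p},\dot v)$ for $\dot v$ as in condition 2, whenever $\|\dot{\mathbf p}\|_\infty\le1$.

Then there is a state $w$ with $\|\mathrm{sig}(\mathbf p)-\mathrm{sig}(w)\|\le\vartheta$ such that every image $w'$ of $w$ under a neighbor map satisfies
$$\langle\gamma,\mathrm{sig}(w')-\mathrm{sig}(w)\rangle\ge-T^C\eta.$$
If the first bit of a listed guard is 1 in $w$, the second is exactly zero in $\mathrm{sig}(\mathbf p)$. The state $w$ is among $T^C$ candidates computable from $\operatorname{supp}\mathbf p$.

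**Lemma 3 (runs).** The program and constants can be chosen so that (3) satisfies (2). Every run has $\alpha\in[1,2]$ and determines a configuration. Divide the run by $\alpha$, and put $\bar e=e/\alpha$ and $Y_i=\|y^i\|_1$. Let $q_{i\rho}$ be any numbers within $K^{-4}$ of $\langle\bar e^i,1_\rho\rangle$.

(a) Ports are within $1/K$ of their targets. The estimates available to moves have error at most $2K^{-2}$.

(b) With the $Y_i$ held fixed, no move lowers the following energy by more than $K^{-3}$:
$$\mathcal E=g_0+\sum_{\text{on rays}}q_{i\rho}x_i-\sum_{\text{workers}}(\bar h-h_i)Y_i+\sum_{\text{ports}}(c_l+e_l)\tau_l/\alpha .$$

(c) In a worker, the drivers vanish and exactly the latch variables selected by $b^i$ are positive. Also $Y_i\le m^2\max_l(b^i_l+h_i+\bar e^i_l-K^{-4})^-$.

(d) In a sealed worker, the amplitude signals, the clamp signal, and the signals $f^\pm$ on the selected latch variables are exactly zero.

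A *test* consists of a label, of frequency $p_*$, and a vector $\chi\in[0,F^2]^R$ computed from the commitment and $q$. It *passes* if
$$\Big|\sum_i\chi_i\big(\mathbf 1[\pi(i)=\text{label}]-p_*\big)\Big|\le2F^2RG^{-4}.$$
Appendix C.1 specifies the $O(\nu)$ tests that we use.

**Lemma 4 (calibration).** In every run, the stored input is the true input. Let $j\ge1$, let $q\in[-2,2]^{R\nu}$ be as in Lemma 3, and suppose all commitments pass their tests for $q$. Then some good terminal copy is a sealed proper worker. If its output ports, divided by $\alpha\beta$, show a $(j-1)$-advance of $u$, then the module shows a $j$-advance of its input node.

The *profile* of a run is $(e/\alpha,E)$ with the module's own ports deleted.

**Lemma 5 (recursion).** For the worker in Lemma 4, $y^i/(\alpha\beta)$ is a run of the child with input $\iota'$. Given the parent's profile within error $\varrho\le1/K$, one can list $\mathrm{poly}(K/\varrho)$ candidates, one of which is within $K^C\varrho$ of the child's profile. The list does not depend on the input.

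**Lemma 6 (tests).** Under Assumption 1, for fixed $q$ and a random key, a $\mathrm{poly}(K)$-size adversary finds a commitment that fails a test with probability $K^{-\omega(1)}$.

## 5 Connection with Existing Work and Future Work

| Result | Instances | Conclusion |
|---|---|---|
| SNAP [1] | Worst case | Approximate SOSP1 in time $\mathrm{poly}(d,1/\epsilon)$ |
| [1] | Random linear term | Exact SOSP1 and SOSP2 coincide almost surely |
| [5] | Worst case | SOSP1 is PLS-complete |
| Theorem 1 | Definition 3, Assumptions 1–2 | No $\mathrm{poly}(d)\,\epsilon^{-\delta}$ algorithm |
| Theorem 2 | Definition 3, Assumption 1 | Accurate SOSP1s with inverse-polynomial margin are hard to find |

*Remark 1.* The proof has three limits. Lemma 5 uses the zero entries of $H$, so perturbation of all $d^2$ entries is not covered. Lemma 2 uses the second-order condition, so arbitrary KKT points are not covered. For exact solutions we exclude every polynomial running time, but we do not determine the true growth rate.

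## Appendix A. Proofs Related to Stationary Points

### A.1 Proof of Proposition 1

Fix all data except $c_l$, and translate so that $\underline x_l=0$. Let $f^*(c_l)$ be the optimal value. Suppose that at both $c_l$ and $c_l+\Delta$, with $\Delta>0$, some global minimizer has $x_l\le t$ and $\partial_lf\le t$.

The first minimizer gives $f^*(c_l+\Delta)\le f^*(c_l)+\Delta t$. Increasing coordinate $l$ of the second by $2t$ gives
$$f^*(c_l)\le f^*(c_l+\Delta)+2t(t-\Delta)+4t^2.$$
Hence $\Delta\le6t$. An interval of this length has probability at most $6t/(\sigma\sqrt{2\pi})$. Sum over the $2d$ constraints. ∎

### A.2 Proof of Lemma 1

The vector $Q1_\rho$ vanishes on $\rho$. It is nonnegative elsewhere, because one of the two entries being added equals $L$.

By subtracting rays, write $v=v'+\sum_\rho t_\rho1_\rho$, where $t_\rho\ge0$ and $v'\ge0$ has no two adjacent positive entries. Then
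$$v^\top Qv\ge v'^\top Qv'\ge\|v'\|^2/m.$$
Each $y_l$ is at most $y_l'$ plus its two adjacent drivers. This proves the first assertions.

Let $\phi$ be the gradient of all terms other than $\frac12v^\top Qv$. The KKT conditions give $\langle Qv+\phi,w\rangle=0$ for every $w$ supported in $\operatorname{supp}v$. In particular, $\operatorname{supp}v$ contains no ray $\rho'$ with $\phi^\top1_{\rho'}>0$.

(a) No ray lies in the support. A positive driver would therefore have zero neighbors, and so a positive partial derivative. Thus the drivers vanish. Then
$$\|y\|_1^2/m^2\le y^\top H_{j-1}y=-f_y^\top y\le\|f_y^-\|_\infty\|y\|_1.$$

(b) We have $\phi_k\ge2Wx_\rho+1$ off $\rho$, and $\phi_k\ge1-Wx_\rho$ on $\rho$. So no other ray lies in the support, and $v=v'+t_\rho1_\rho$.

Let $w$ be $v'$ with the drivers in $\rho$ set to zero. The neighbors of any positive driver of $v'$ vanish in $v'$, so $\langle Qv,w\rangle\ge0$. Also $\phi>0$ on $\operatorname{supp}w$. Hence $w=0$ and $\operatorname{supp}v\subseteq\rho$.

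On $\rho$ the function is strictly convex. Since $(H_{j-1})_{ll}\ge W$, its unconstrained minimizer is within $12\bar h/W$ of $(x_\rho,x_\rho)$ in each coordinate. It is therefore positive when $x_\rho\ge\delta_3$. Adding the two stationarity equations gives $\partial_{x_\rho}\Psi_0=f^\top1_\rho$.

Finally, $\langle Qv+\phi,v\rangle=0$ gives
$$\|v\|_1\le W\sum_{k\in\rho,\ k\text{ driver}}(x_\rho-v_k)v_k\le Wx_\rho^2.$$
For $x_\rho\le\delta_3$, this yields $|\partial_{x_\rho}\Psi_0|\le2Wx_\rho+W\|v\|_1\le G$. ∎

## Appendix B. Proofs Related to the Implementation

### B.1 Proof of Lemma 2

**Construction.** Use circuits of fan-in two. The *record* of a state lists all wire values in the computation of its membership test and its signals. Fix a circuit with $T'\ge3$ gates that maps a record to the records of all its neighbors.

For each neighbor index $i$ and each $0\le k\le T'$, create a *register* $(i,k)$. Its valid contents are a record together with the first $k$ gate values. An arc $(i,k)\to(i,k+1)$ evaluates one gate. An arc $(i,T')\to(i',0)$ copies the record of neighbor $i'$.

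Validity is a conjunction of constraints on at most three bits. A *field* of a register is a nonempty set of at most three positions. Its *labels* are the assignments that satisfy the constraints within it.

Add a start register with one field and one label, the record of $w_0$, and an arc to $(1,0)$. The register graph has no triangles or opposite arcs.

There is a variable $t_k$ for each register, a variable $p_{kfa}$ for each label $a$ of each field $f$, and one more variable $t_\emptyset$. Two labels of one register *conflict internally* if they disagree on a position. Labels of different registers *conflict externally* in three cases:

- their registers are not adjacent;
- along an arc, the tail label determines a bit that the head label contradicts;
- they set the two bits of a listed guard to 1.

Let $M$ be the sum of
$$\frac{W_2}2\sum_{k,f}\Big(t_k-\sum_ap_{kfa}\Big)^2+\frac{W_2}2\Big(\alpha-t_\emptyset-\sum_kt_k\Big)^2+\eta\sum_{k<k'}t_kt_{k'}+B\alpha t_\emptyset$$
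and of two further kinds of terms. First, add the products of conflicting labels, with weight $W_2$ for internal conflicts and $W_1$ for external ones. Second, add clock terms $4\eta(T'-k)\alpha t_{(i,k)}$, treating the start register as $k=-1$.

A bit of $\mathrm{sig}(\mathbf p)$ is the sum of the singleton labels that set it to 1. The start label and $t_\emptyset$ contribute according to $\mathrm{sig}(w_0)$. Part (a) follows directly when $W_2\ge\Gamma$.

**Bounded forces.** Put $r_{kf}=W_2(t_k-\sum_ap_{kfa})$ and $r_0=W_2(1-t_\emptyset-\sum_kt_k)$. Apart from squares and conflicts, each partial derivative is bounded by $\Gamma'=C\Gamma$.

The KKT condition at $t_\emptyset$ gives $r_0\le\Gamma'$. Each $r_{kf}$ is at least $-\Gamma'$: use a positive label if there is one, and otherwise note that $r_{kf}\ge0$. If $t_k>0$, its stationarity equation bounds $\sum_fr_{kf}$ by $2\Gamma'$. If $t_k=0$, then $r_{kf}\le0$. Any positive $t$-variable bounds $r_0$ from below, and $r_0>0$ if there is none.

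So all residuals, and the total conflict force on each positive label, are at most $\Gamma''=T^C\Gamma$ in absolute value. Put $\epsilon_2=\Gamma''/W_2$. Choose $W_1\ge4\Gamma''$. Then choose $W_2$ so that $T^CW_1\epsilon_2\le\min\{\eta/2,\vartheta\}$.

**Only one register is present.** Call register $k$ *present* if $t_k>10\epsilon_2$. Each of its fields then has a label above $\epsilon_2$. Such a label conflicts internally with no positive label. Hence there is exactly one positive label per field, and these labels form a valid content. Let $\mathbf d_k$ increase them and $t_k$ by one.

If $k,k'$ are both present, then $\mathbf d_k-\mathbf d_{k'}$ is supported on positive variables and changes no square. An external conflict between them would give negative curvature. So they are adjacent, and the arc maps one content to the other. At most two registers are therefore present, and they hold adjacent states.

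Suppose $t_\emptyset>0$. Moving mass from it to a present register is a descent direction, by condition 1. If no register is present, moving mass to the start register is a descent direction. Hence $t_\emptyset=0$.

If two registers were present, conditions 2 and 3 would give a direction with curvature at most $-2\eta+\eta+\eta/2<0$. So exactly one register $k$ is present. Let $w$ be its state.

**No neighbor improves.** Every label in external conflict with the content of $k$ feels a force at least $W_1/2$, and so is zero. This gives the assertion about guards.

It also shows that, for an arc $k\to k'$, all positive labels of $k'$ agree with the image content. Moving mass from $k$ to that content therefore meets no internal conflict. The derivative of this motion is at most $2.1\eta$, plus the clock change, plus $\langle\gamma,\text{signal change}\rangle$.

For an arc that keeps the state and advances the clock, this derivative is negative. So $k$ has the form $(i,T')$, and its outgoing arcs give the required inequalities. To list candidates for $w$, decode every register with one positive label per field. ∎

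### B.2 Proof of Lemma 3

**The program.** Put $\delta_1=K^{-5}$ and $\delta_2=K^{-10}$. A state consists of a configuration, a *setting* for each copy, and two families of estimates $\zeta,\zeta'$ in $[-G,G]\cap K^{-2}\mathbb Z$.

A setting is a locked bias, an unlocked bias, or a ray. A ray setting includes a fixed locked bias $b^0$. Copies in use have the corresponding ray or locked bias. Off copies may have any setting, and initially they have $b^0$ locked. The signals are as follows.

- The clamp is $\bar h$ except for workers.
- The signal $f^\pm$ is zero on selected latch variables. On the others it is $\delta_3$ when unlocked, and a sufficiently large $G^C$ when locked.
- A ray setting adds $\delta_3$ to that ray's amplitude.
- There is one $\zeta$ for each ray in use and each output port of a worker. It adds $\delta_1(G-\zeta)$ to that amplitude or sensor force, and $\delta_1\zeta^2/2$ to $g$.
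- There is one $\zeta'$ for each offered ray, acting in the same way with $\delta_2$. We require $\zeta'=G$ unless all settings agree with the plan.

An off copy reaches its planned setting in at most two steps: first to the planned bias unlocked, then to the planned setting. We add $\delta_2$ to $g$ for each remaining step.

Let $k_\rho$ be the known slope produced by $\bar h$, $b^0$ and the driver force. The rest of $g$ is $g_0-\sum_{\text{on rays}}k_\rho x_i$, plus a constant that makes $g\ge0$.

A neighbor map changes one estimate by $\pm K^{-2}$, performs one setting step, or performs one move. Moves keep all settings and reset all estimates to $G$. Changing a $\zeta$ resets every $\zeta'$.

No neighbor map changes the setting of a copy that is in use at either end. Together with the rule on seals, this shows that the bit "copy $i$ is sealed with this latch sign" guards the corresponding signal bits in (d). We include these bits and guards. The program has size $G^C$, and its signals are at most $G^C$.

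Apply Lemma 2 with $\Gamma=K^{17}$, $\eta=K^{-15}$, $\vartheta=W^{-2}$, and a value $B=G^C$ fixed below.

**Coercivity and the supply.** Let $\mathbf r$ collect all variables other than $\alpha$, before scaling by $\ell$. The only terms of (3) that can be negative on the orthant are $\upsilon_ky_l(\lambda^+-\lambda^-)$.

Lemma 2(a) and the latch squares bound $\|(\mathbf p,\lambda)\|^2$ by $G^C\alpha^2$, plus $G^C/W$ times nonnegative terms of (3). Lemma 1 and the remaining squares bound the copies and ports in terms of the signals. Young's inequality then shows that (3) is at least
$$\tfrac12(\mu-G^C)\alpha^2+\|\mathbf r\|^2/G^C,$$
with constants independent of $\mu$. Take $\mu$ to be a sufficiently large power of $G$. This proves coercivity. The other bounds in (2) are immediate. In particular, $Q$ does not increase the largest entry.

At a run, the gradient is orthogonal to the point. This gives $\alpha\le2$ and $\|\mathbf r\|\le G^C\sqrt\mu$.

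Now increase $\alpha$, $t_\emptyset$ and one variable of each latch at unit rate. Also increase each port at the rate of its start target. No stiff square changes, so first-order optimality gives
$$\mu\alpha-\tfrac32\mu+G^C\sqrt\mu\ge0.$$
Hence $\alpha\ge1$. From now on, divide by $\alpha$.

**Conditions of Lemma 2(b).** Put $E$ and the linear noise on $\mathbf p$ into $\Xi$. The norm bounds and condition 3 follow from $\|\mathbf r\|\le G^C$ and the sizes of $\ell$ and $E$. The KKT conditions give $\lambda^++\lambda^-=1\pm G^C/W$.

When applying Lemma 1, include in $f$ the forces from $E$, from the terms $\upsilon_k^2y_l^2/(2W)$, and from signal errors of size $\vartheta$. Together these are at most $G^C/W$.

For two adjacent states, each copy has at most one ray setting between them. If it has one, its clamp is $\bar h$ in both states and in $w_0$. Lemma 1(b) then applies throughout the convex hull, and bounds the amplitude derivative by $G$.

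Relative to $w_0$, clamps only decrease, which contributes nonpositively. Latch variables are at most 2. Derivatives in the port targets are at most $c_{\rm in}+2$ in absolute value. Sensor forces are negligible. So condition 1 holds with some $B=G^C$ independent of $\mu$.

For condition 2, let each port follow its target. Let a copy with the same ray in both states follow its amplitude along $1_\rho$, which is its support. Keep the other variables fixed. These motions contribute no curvature through $\Psi_0$ or the port squares. All other amplitude changes are at most $\delta_3$. The total curvature is at most $G^C/W\le\eta$.

Lemma 2 therefore gives a state, and its guards give (d).

**Consequences.** Lemma 1 bounds each $y_l$ independently of the locking force. Comparing the two derivatives of a locked latch shows that its unselected variable is zero. An unlocked copy has $v=0$, and $\delta_3$ exceeds all errors acting on its latches. So these latches obey too. Lemma 1(a) now gives (c).

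Suppose a setting disagrees with the plan. Its next step costs at most $G^C\delta_3$, because locking puts force only on zero variables. The step earns $\delta_2$, contradicting Lemma 2. So all settings agree with the plan.

The linearized cost of an estimate $\zeta$ is $\delta_1(\zeta-\gamma_*)^2/2$ plus a constant. Here $\gamma_*$ is the port value, or the ray derivative $k_\rho+\langle\bar e^i,1_\rho\rangle\pm G^C/W$. If the error exceeds $K^{-2}$, one step gains at least $K^{-9}/2$. Its side effects cost at most $G^C\delta_2$, so this is impossible. Similarly, a wrong $\zeta'$ would allow a gain of $K^{-14}/2>G^C\eta$. The port equations complete (a).

Finally, the linearized cost of a move differs from its change in $\mathcal E$ by at most $G^CK^{-4}$. This proves (b). ∎

## Appendix C. Proofs of Calibration

### C.1 Proof of Lemma 4

The moves are those described in Steps 1–6, for every choice of bit, stage and copy. If the last stage is crossing or armed, the plan offers the rays needed in Step 3 or Step 4. Otherwise it offers proper biases to the terminal copies. All other offers are $b^0$.

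Within a stage we use its own units. The tolerance in Lemma 3(b) is then below $G^{-3}/2$, and readings have error at most $G^{-5}$. Both $m^CRG^{-3}$ and $m^C\theta RG^{-2}$ are $o(\kappa)$.

Minimizing (4) over $x$ gives $A_i\bar r+\psi_i$, where
$$\psi_i=\text{tax}+\begin{cases}-Xr^-+\mathbf 1[\text{excluded}]\min\{\varphi,2\varphi r^+\}&\text{on a ray},\\ \varphi\,\mathbf 1[\text{excluded}]&\text{otherwise.}\end{cases}$$
Every phase change chooses the minimizing amplitudes from its estimates. It attains these values with total error $o(\kappa)$. Phase changes leave all workers as they are.

**The tests.** We use the tests expressing the following equalities, each with error $o(\kappa)$:

$$\sum_{\text{audited pairs}}\bar r\xi=p\langle\bar r,\xi\rangle,\qquad\sum_{i\text{ idle}}\sum_\rho\bar r\xi=\tfrac12\langle\bar r,\xi\rangle,\qquad\sum_{\text{audited pairs}}(z-\bar r)^2=p\,\mathrm{Err},\tag{5}$$

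where $\mathrm{Err}=\sum_{i\in I,\rho}(z_{i\rho}-\bar r_{i\rho})^2$. Three counts are tested as well:

- a fraction $p$ of the included pairs with $r\notin[0,F+1]$ is audited;
- a fraction $\omega$ of the included wild copies is passed;
- a fraction $\omega$ of $I$ is passed.

For the second commitment of a crossing stage, we also test that $\sum_iA_i\bar r$ matches its expectation over $\pi''$. The salt supplies the data needed for these tests.

Let $\tilde\xi$ equal $\xi''$ on $\mathcal F$ and on the old audited pairs, and equal $\xi$ elsewhere. The expectation just mentioned is
$$p\sum_{i\in\mathcal F,\rho}\bar r\xi''+\sum_{\text{audited pairs}}\bar r\Big(\tfrac12\xi+p(\xi''-\xi)\Big).$$
Using (5), we conclude that, up to $o(\kappa)$,

$$\sum_iA_i\bar r=\begin{cases}p\langle\bar r,\xi\rangle&\text{resting},\\ p\langle\bar r,\xi'\rangle&\text{armed},\\ p\langle\bar r,\tilde\xi\rangle&\text{crossing}.\end{cases}\tag{6}$$

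**Step 1: the input is correct.** Consider the move that flips one stored input bit and resets $u$ and $t$. It switches all rays off and makes every stage resting with $I=\emptyset$. Workers are kept and pass to stage 1.

Apart from that input port, the move costs at most $G^C$, independently of $c_{\rm in}$. If the bit was wrong, the port gains at least $4(c_{\rm in}/2-1)$. A sufficiently large $c_{\rm in}=G^C$ rules this out. No tests are needed here.

**Step 2: copies are not used needlessly.** Consider a worker of stage $s$ that is neither wild nor proper. Its bias constraint gives $\|b^i+\bar e^i\|_\infty\le2m^3\Delta_s$ on the child coordinates.

If it is sealed, unseal it. Otherwise, if $h_i<h^{(s)}$, raise the clamp to $h^{(s)}$. By Lemma 3(c), this costs at most $9m^8/\Lambda_s<G^{-3}/4$ in stage units. If $h_i\ge h^{(s)}$, then $Y_i=0$, and we switch it off. Each move saves $G^{-3}$ in tax. So every worker is wild or proper.

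Similarly, switch off an unassigned copy that is on a ray. This gains at least $G^{-3}$ if it is included with $r\ge0$, or excluded with $r\ge1/2$. Neither case can therefore occur.

We now proceed through the stages. Suppose that all earlier stages rest and that at most $(s-1)\bar b/S$ copies of $\mathcal P_s$ are not good. This holds for $s=1$.

**Step 3: stage $s$ is not crossing.** Move to the resting phase of the second commitment. Each copy that it audits is already on the required ray or is off. Its passed copies are off. Start all later stages with $I=\emptyset$, which costs $o(\kappa)$. Keep all other uses.

Each $\psi_i$ of stage $s$ rises by at most one tax. Since $\xi''\le\tilde\xi$, equation (6) shows that the energy falls by at least $\kappa-o(\kappa)$. This contradicts Lemma 3(b).

**Step 4: stage $s$ is not armed.** Define three sets of included copies:

- $Z_1$: audited copies whose reading of $r$ is at most $G^{-4}$ or at least $F$;
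- $Z_2$: unassigned copies on a ray;
- $Z_3$: workers.

Let $Z$ be their union, and put $I''=(I\setminus Z)\cup J$. Take $z''=z'$ on $I\setminus Z$ and $z''=0$ on $J$. Move to the crossing phase, keeping the uses of excluded copies. The copies that need a new ray are off, so the move is allowed.

By (6), it suffices to compare the contributions of each copy to $p\langle\bar r,\cdot\rangle$, the base cost and $\psi_i$. We omit taxes and reading errors, whose total is $o(\kappa)$.

- A copy in $I\setminus Z$ does not become more expensive. If it is switched off, it had $r\ge0$.
- A copy in $Z$ saves at least $p$ in $V$, and has $\tilde\xi\le\xi'$.
- For a low reading in $Z_1$, and for $Z_2$, the value $\psi_i$ rises by at most $4\varphi G^{-4}$.
- For a high reading in $Z_1$, it rises by $\varphi$. The removed score on the audited ray pays for this, since it contributes at least $p(F\bar r-\bar r^2/2)\ge\varphi$.
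- For $Z_3$, it rises by $\varphi$.
- A copy in $J$ changes by at most $-\varphi/2+p(1+F\sum_\rho\bar r_{i\rho})$. This is at most $-\varphi/4$ for a good copy, and at most $-\varphi/4+5\nu\varphi$ for any copy. By the size condition, the total over $J$ is nonpositive.

Let $n_{\rm w}$ count the included wild copies. The tests and Step 2 give
$$|Z_1|\ge pn_{\rm w}-RG^{-3},\qquad |Z_3|\le\omega n_{\rm w}+RG^{-3}.$$
Since $\omega\varphi\le p^2$, the energy changes by at most
$$-\kappa-p|Z_1|+\varphi|Z_3|+o(\kappa)\le-\kappa+o(\kappa).$$
This is again a contradiction.

**Step 5: a resting stage is accurate.** Move to the armed phase, with $z'$ equal to the clipped and rounded reading on audited pairs. Let $J$ contain all excluded off copies if there are at least $20\nu\bar b$ of them, and let it be empty otherwise.

By the scoring identity and (5), the corrected estimates gain $p^2\mathrm{Err}/2-o(\kappa)$.

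Later stages are dissolved, and their copies keep their rays or remain workers. Consider a copy on a ray in a later stage $s'$. In the units of stage $s$, its amplitude is $x\le X\theta/G$. Also $(o^{s'}-o^s)/\Delta_s\le z+2F/G$. Its old cost is therefore at least $(r-z-2F/G)x$.

Apart from tax, its new cost is $-Xr^-\le-xr^-$. The increase is at most $(|z-\bar r|+2F/G)X\theta/G$. By Young's inequality, these increases total at most $p^2\mathrm{Err}/4+o(\kappa)$. Removing the other costs of later stages adds at most $o(\kappa)$.

The energy thus changes by at most
$$2\kappa-\tfrac14p^2\mathrm{Err}-\tfrac12\varphi|J|+o(\kappa).$$
Hence $\mathrm{Err}\le12\kappa/p^2$ and $J=\emptyset$.

The next residual is $G(r-z)+2$. So at most $G^2\mathrm{Err}\le\bar b/S$ good copies cease to be good. This continues the induction.

By Step 2, excluded copies that are not off are not good. Therefore
$$|\mathcal P_{s+1}|\ge\omega\big(|\mathcal P_s|-(20\nu+1)\bar b\big)-RG^{-3}.$$
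Iterating gives $|\mathcal P_{S+1}|\ge m^{-4S}R/2>\bar b$. The terminal pool contains a good copy.

**Step 6: progress.** By Step 2, this copy is off or a proper worker. Starting an off copy as a proper worker lowers the tax and does not raise the clamp term. Sealing a proper worker also lowers the tax. So the copy is a sealed proper worker.

Suppose it shows a $(j-1)$-advance $u'$ of $u$, and $t<K$. Increase $t$, and replace $u$ by $u'$ unless $u$ is already a solution. This earns $1/K$. Terminal taxes change by at most $G^C/K^2$. If $t$ reaches $K$, the extra reward $10|u|$ pays for changing the output targets. This contradicts Lemma 3(b).

Hence $t=K$, and the output is a $j$-advance. The same reward shows that every run of depth 0 displays a 0-advance. ∎

### C.2 Proof of Lemma 5

The perturbation creates no new interactions. By Lemma 3(c,d), the only positive outside variables that interact with $y^i$ are the selected latch variables and, at the output ports, the sensor labels. Each selected latch variable interacts with no other positive variable except $\alpha$ and its own $y^i_l$.

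Write $\hat H=H_j+E$, and let $k$ range over the selected latch coordinates of $y^i_l$. Eliminate them through their stationarity equations. The diagonal entry at $l$ becomes
$$\hat H_{ll}-\sum_k\hat H_{lk}^2/\hat H_{kk}.$$
Apart from sensor forces, the linear coefficient after division by $\alpha$ becomes

$$\bar e_l-\sum_k\hat H_{lk}(\hat H_{k\alpha}+\bar e_k)/\hat H_{kk}.\tag{7}$$

Elimination preserves the KKT conditions. It also preserves the second-order condition, because Schur complements preserve positive semidefiniteness.

When $E=0$, the terms $\upsilon_k^2y_l^2/(2W)$ cancel the diagonal change exactly. In general, the new matrix is $H_{j-1}+E'$, where $E'$ is the restriction of $E$ plus a diagonal matrix of size at most $\|E\|_{\max}$. So $E'$ is allowed in a run of depth $j-1$.

Expression (7), with sensor forces included, equals $\bar e_l+b^i_l\pm K^{-4}$. Since the copy is good, $\|\hat e-\bar e^i\|_\infty\le16/K$ on the child coordinates. The linear term therefore differs from $\beta c_{j-1}(\iota')$ by at most $\beta/2+17/K\le\beta$. Scaling by $\beta$ gives a run.

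Away from the child's ports, $c_{j-1}$ does not depend on the input. There the proper bias is determined by the choice of lattice and by any approximation of $\bar e$ within $1/K$. Indeed, such an approximation is within $17/K$ of $\hat e$, so it has the same rounding.

Given the bias, the displayed formulas are $K^C$-Lipschitz in the parent's profile. To form the list, enumerate the copy, the lattice, and the child's supply on a grid of spacing $\varrho$ in $[1,2]$. ∎

### C.3 Proof of Lemma 6

Fix a test and normalize $\chi$ to $[0,1]^R$. For $z\in\mathbb F$, define
$$\phi_z(i_2,i_3)=\mathbf 1[\mathrm{lab}(i_2z+i_3)=\text{label}]-p_*.$$
By pairwise independence, these functions are orthogonal under the uniform measure on $\mathbb F^2$. Their norms are at most 1.

Call $(i_1,z)$ *bad* if $|\langle\chi(i_1,\cdot),\phi_z\rangle|>G^{-4}$. Bessel's inequality gives at most $G^8$ bad values of $z$ for each $i_1$. So there are at most $G^{26}$ bad points.

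If the test fails, the graph of $\Pi$ contains more than $G^{14}>\sqrt{G\cdot G^{26}}$ bad points. By Fact 2, a list containing all such $\Pi$ can be computed from the commitment, with $q$ hardwired. Each list entry is computed by a circuit of size $G^C$ that does not depend on the key.

Use Fact 1 with $\lambda=G$ and this absolute size bound. Since $K=G^S$ with $S$ constant, the adversary has polynomial size in $G$. A union bound over tests and list entries completes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2

**The instance.** Take the module of depth $D$, with independent random keys and any start node as its input. Substitute $y=Kx$ and divide the objective by $K^C$. All coefficients then lie in $[-1,1]$.

Add variables with zero coefficients to reach dimension $d=K^{\lceil C/a\rceil}$, with $C$ a sufficiently large absolute constant. These variables remain uncoupled after perturbation, so we ignore them.

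Apply the $d^{-a}$-perturbation, translate the lower bounds to zero, and undo the scaling. With probability $1-o(1)$, the resulting errors $(e^\circ,E^\circ)$ are at most half the sizes allowed in a run. They are independent of the keys, because $H_D$ is. Fix such errors.

**From approximate to exact.** Put $\epsilon=K^{-C_1(D+1)}$, for a large absolute constant $C_1$. Let $x$ be an $(\epsilon,\epsilon)$-SOSP1. Whenever an interior coordinate reaches a bound under the projected gradient step, move it to that bound. Call the result $\tilde x$.

Then $\|\tilde x-x\|\le\epsilon$, and no active coordinate becomes inactive. After adding $\epsilon I$ to the Hessian and changing the linear term by at most $K^C\epsilon$, the point $\tilde x$ is an exact SOSP1.

In module coordinates, first-order optimality gives $\langle\nabla f(y),y\rangle\le0$. By (2), $\|y\|\le m_D^3<K/4$. So no upper bound is active, and $\tilde x$ is a run.

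**Following the workers.** Enumerating the top supply gives a list of approximations to the top profile, with error $K^C\epsilon$. Iterating Lemma 5 gives a list at every depth, with error at most $K^{-5}$. These lists have size $\mathrm{poly}(K)$ and are independent of the keys. Each entry yields a vector $q$, by taking ray sums, rounding, and clipping to $[-2,2]$.

From $\operatorname{supp}\tilde x$ we can list all candidate states in all nested modules, and hence their commitments. Suppose $x$ was produced in time $\mathrm{poly}(K)$. By Lemma 6 and a union bound, with probability $1-o(1)$ none of these commitments fails a test, under the true key, for any listed $q$.

Lemmas 4 and 5 then give a chain of runs from depth $D$ to depth 0. Reading this chain upward, Lemma 4 shows that the top module displays a $D$-advance, which solves the LOCALOPT instance.

**Theorem 1.** Put $\delta=\delta_0/(4C_1)$, and suppose the excluded algorithm exists. The reduction takes time $K^{c+\delta C_1(D+1)}$, where $c$ depends on the algorithm and on $a$, but not on $D$. For a large constant $D$, this is at most $K^{\delta_0D}$.

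The smallest permitted $K$ satisfies $K^D\le N\cdot\mathrm{poly}(\text{circuit size})$. The reduction succeeds with probability $1/2-o(1)$. Solutions can be checked, so repetition contradicts Assumption 2. ∎

**Theorem 2.** Use any fixed LOCALOPT instance. Each link of the chain shrinks the scale by $\alpha\beta\le K^{-1/2}$. So the supply of the last run is an inactive coordinate of $\tilde x$ with slack at most $2K^{-D/2}$.

At $x$, this coordinate has the same slack, and its partial derivative is at most $\epsilon$ in absolute value. The SC margin of $x$ is therefore at most $2K^{-D/2}$. Choose $D$ so that this is below $d^{-a'}$, and then choose $b$ so that $d^{-b}\le\epsilon$. Any polynomial-time algorithm then succeeds with probability $o(1)$, averaged over the keys. ∎
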